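# The Number of Anonymous Tips Needed for Crime Detection in a Known Geography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the crowdsourcing model of Pimentel-Alarcón and Solís-Lemus, a citizen accuses a house with probability proportional to its suspiciousness times her exposure to it. We study this model when the senders are anonymous, while the exposures and the tipping prior are known. For every connected geography we find three thresholds for estimating all ratios of suspiciousness to relative error $\epsilon$: the number of tips needed, the fraction that may be forged, and the tolerable error in the model. They are given by three norms of one Green's function. Our upper and local minimax lower bounds match up to absolute constants when the failure probability is at most $\min(1/n,1/16)$ and $\epsilon\le c\Lambda^{-3/2}$. Here $n$ is the number of houses, and $\Lambda$ is logarithmic in the smallest share of tips that a house receives. For larger $\epsilon$, up to a small constant, they match up to logarithmic factors. The same thresholds govern finding the most suspicious house, in the worst case over nearly equal suspiciousness levels. We also give geographies in which maximum likelihood needs polynomially more tips than our procedure.

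**Keywords.** Crowdsourcing; anonymous tips; Luce model; minimax bounds; Green's function; adversarial contamination.

## 1 Introduction

An anonymous tip line records which houses were accused, but not who called. Suppose the east end of a street draws more accusations than the west end. The east end may be more suspicious, or more of its residents may have happened to phone. Each caller compares only the houses she sees, so an error in telling these explanations apart is passed on from block to block. How many tips does it take to compare houses across a whole city?

Pimentel-Alarcón and Solís-Lemus [1] modeled such tips and proposed selecting the most accused house. Their geographic guarantee requires more than half of the tippers to favor the criminal's house over every other. This fails when people see only their own neighborhood. Their simulations suggest that detection is easier in denser areas, but their theory does not quantify this.

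The model is a Luce choice model [2]. When the chooser is recorded, much is known: for pairwise comparisons, errors have been bounded through effective resistances [3, 4] and algebraic connectivity [5]. Recovering the weights from aggregate counts appears in steady-state inversion [6], network choice [7], demand estimation [8, 9] and matrix scaling [10]. The closest uniform error bounds we know concern Sinkhorn potentials. They assume a bounded Lipschitz cost [11], or give deterministic stability under a structural condition on the kernel [12]. We know of no matching upper and lower bounds for an arbitrary geography.

In this paper we give such bounds, assuming that the geography is connected and known. Their constant-factor form requires high confidence and an accuracy that is logarithmically small; otherwise we lose logarithmic factors. For example, with short-range exposure and a bounded range of suspiciousness, a ring of $n$ houses needs about $n^4$ tips and a planar grid about $n^2$.

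The main step is an estimate for Green's functions with complex conductances. It shows that the linearized model remains accurate in a complex neighborhood of inverse polylogarithmic radius, in every geography. It builds on the truncation methods of Stampacchia [14] and Maz'ya [15], with an angle condition like that of [16]. We combine it with random complex weights on the tips, which cancel the bias caused by nonlinearity. The weights are a relative of Stefanski's imaginary noise [13], and we use them only as a tool.

**Organization of the Paper.** Section 2 describes the model and states the results, and Section 3 proves them. Section 4 works out the thresholds for exposure that decays with distance. Section 5 discusses consequences and limitations.

## 2 Model and Main Results

There are $n\ge2$ houses, and house $j$ has unknown suspiciousness $p_j>0$. Citizen $i$ has exposure $G_{ij}\ge0$ to house $j$, and sees at least one house. Each tip comes from citizen $i$ with probability $\pi_i$, and she names house $j$ with probability

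$$P_{ij}=\frac{G_{ij}p_j}{\sum_kG_{ik}p_k}.$$

The police know $G$ and $\pi$, and see only the house named. A tip therefore has law $\mu_j=\sum_i\pi_iP_{ij}$. The criminal lives in the most suspicious house $h_\star$, which need not be the most accused one. The *gap* is $\min_{j\ne h_\star}\log(p_{h_\star}/p_j)$.

We allow two departures from this model.

- **Model error $\rho$.** The $m$ tips are drawn independently from an unknown law $\tilde\mu$ with $|\tilde\mu_j-\mu_j|\le\rho\mu_j$. This covers relative errors of order $\rho$ in $G$ and $\pi$.
- **Forgery $\beta$.** An adversary who sees everything then replaces up to $\beta m$ tips.

Join houses $j$ and $k$ by the conductance $c_{jk}=\sum_i\pi_iP_{ij}P_{ik}$, and assume that the resulting graph is connected. Let $(Lf)_j=\sum_kc_{jk}(f_j-f_k)$. Let $g^{xy}$ solve $Lg^{xy}=e_x-e_y$, where $e_x$ is a unit vector. Thus $g^{xy}$ is the voltage when a unit current flows from $x$ to $y$. For $f\in\mathbb C^n$ write

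$$\|f\|=\max_{j,k}|f_j-f_k|,\qquad [f]_s=\min_{a\in\mathbb C}\|f-a\|_{L^s(\mu)}.$$

Our thresholds are expressed through

$$D_s=\max_{x,y}\,[g^{xy}]_s\quad(s=1,2,\infty),\qquad \Lambda=1+\log\frac1{\min_j\mu_j}.$$

Here $D_\infty$ is half the largest effective resistance, $D_2$ is the largest biharmonic distance [17], and $D_1$ is a mixing-time parameter [18, Ch. 4]. Throughout, $c$ and $C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

**The procedure.** Give tip $t$ an independent weight $W_t=2e^{\mathrm i\phi_t}$, where $\phi_t$ has density $(1+\cos\phi)/2\pi$ on $[-\pi,\pi]$. Let $\hat z_j$ be the total weight of the tips naming $j$, divided by the total weight of all tips. Find $\xi\in\mathbb C^n$ with $\|\operatorname{Im}\xi\|\le1/4$ and

$$\sum_i\pi_i\frac{G_{ij}e^{\xi_j}}{\sum_kG_{ik}e^{\xi_k}}=\hat z_j\quad\text{for all }j.\tag{1}$$

There is at most one solution, up to adding a constant. Set $\hat p=e^{\operatorname{Re}\xi}$, and let $\hat h$ be the house with the largest $\hat p_j$. If there is no solution, answer arbitrarily.

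**Theorem 1.** *Let $(G,\pi)$ be connected, let $p$ be any positive vector, and let $0<\epsilon\le c\Lambda^{-3/2}$ and $0<\delta<1$. Suppose*

$$m\ge\frac{CD_2^2}{\epsilon^2}\log\frac n\delta,\qquad \beta\le\frac{c\,\epsilon}{D_\infty},\qquad \rho\le\frac{c\,\epsilon}{D_1}.\tag{2}$$

*Then, with probability at least $1-\delta$, we have $\|\log\hat p-\log p\|\le\epsilon$. In that event $\hat h=h_\star$ whenever the gap exceeds $\epsilon$.*

The procedure needs no knowledge of $\epsilon$, $\delta$, $\beta$, $\rho$ or the range of $p$. The next theorem shows that each condition in (2) is necessary on its own.

**Theorem 2.** *Let $(G,\pi)$ be connected, and compute $D_s$ and $\Lambda$ at a reference vector $p$. Let $0<\epsilon\le c\Lambda^{-3/2}$ and $0<\delta\le1/16$. Call $p'$ nearby if $\|\log p'-\log p\|\le11\epsilon$. Suppose that at least one of*

$$m\le\frac{cD_2^2}{\epsilon^2}\log\frac1\delta,\qquad \beta\ge\frac{C\epsilon}{D_\infty},\qquad \rho\ge\frac{C\epsilon}{D_1}\tag{3}$$

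*holds. Then for every procedure, under some admissible model error and forgery:*

*(a) For some nearby true vector $p'$, the error $\|\log\hat p-\log p'\|$ exceeds $\epsilon$ with probability greater than $\delta$.*

*(b) If $p_1=\dots=p_n$, then for some nearby true vector $p'$ with gap greater than $\epsilon$, the procedure misses $h_\star$ with probability greater than $\delta$.*

*For every $0<\epsilon\le c$, the same conclusions hold with $D_s/\Lambda$ in place of $D_s$ in (3).*

By Theorem 3 below, when $\epsilon\le c\Lambda^{-3/2}$ the $D_s$ change by at most a constant factor over nearby vectors. So in that range, for $\delta\le\min(1/n,1/16)$, the two theorems match up to absolute constants. For larger $\epsilon\le c$, apply Theorem 1 with accuracy $c\Lambda^{-3/2}$. The bounds then match up to powers of $\Lambda$.

### 2.1 Geographic dependency

The thresholds also have a description in terms of neighborhoods. Let $\mathcal E(f)=\sum_{j<k}c_{jk}|f_j-f_k|^2$. For a nonempty set $B$ of houses, let $\mu_B$ be $\mu$ conditioned on $B$. With $f$ ranging over real nonconstant vectors, define

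$$R(B)=\max_f\frac{\big(\sum_j(\mu_B-\mu)_jf_j\big)^2}{\mathcal E(f)},\qquad \Gamma_s=\max_B\,\mu(B)^{1/s}R(B).$$

Thus $R(B)$ is the resistance between $B$ and the city at large.

**Theorem 3.** *For $s=1,2,\infty$,*

$$\Gamma_s/2\le D_s\le C\Lambda^{1/s}\Gamma_s.$$

*If $\|\log p'-\log p\|\le c\Lambda^{-3/2}$, then $D_s(p')$ is within a factor $3$ of $D_s(p)$. If $\|\log p'-\log p\|\le\log\kappa$, then $D_s(p')\le C_\kappa\Lambda D_s(p)$, where $C_\kappa$ depends only on $\kappa$.*

Intuitively, the share of tips falling in $B$ fluctuates by about $\sqrt{\mu(B)/m}$. This surplus acts like a current injected into $B$, and shifts the fitted log-suspiciousness of $B$ by $R(B)$ times as much. Up to logarithms, the worst neighborhood decides how many tips are needed.

### 2.2 Why the tips are weighted

Solving (1) with the ordinary frequencies of the tips gives the maximum likelihood estimate. It can be much less accurate.

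**Theorem 4.** *For infinitely many $n$ there is a connected geography with the following properties when $p_1=\dots=p_n$ and $\beta=\rho=0$. With $m\ge Cn\log^5n$ tips, our procedure has error at most $C(\log n)^{-3/2}$ with probability at least $1-1/n$. Yet for $n\le m\le cn^{5/4}$, with probability at least $3/4$, no maximizer of the likelihood over all positive vectors has error at most $1/2$.*

## 3 Proofs

### Preliminaries

We write $\langle f,v\rangle=\sum_jf_jv_j$, without conjugation. If $\sum_jv_j=0$, let $|v|_r=\|v/\mu\|_{L^r(\mu)}$. With $1/s+1/s'=1$, Hölder's inequality gives

$$|\langle f,v\rangle|\le[f]_s|v|_{s'}.$$

For real $f$, equality is attained by a real $v\neq0$.

By the law of total variance, $\mathcal E(f)\le[f]_2^2$. By the maximum principle, $[g^{xy}]_\infty=(g^{xy}_x-g^{xy}_y)/2=\mathcal E(g^{xy})/2$. Hence

$$2\le D_2\le D_\infty\le D_2^2/2.\tag{4}$$

For $\theta\in\mathbb C^n$, taken modulo constants, replace $p$ by $pe^\theta$. Write $P_{ij}(\theta)$, $c_{jk}(\theta)$, $L(\theta)$ and $g^{xy}(\theta)$ for the resulting objects, and $q(\theta)$ for the resulting vector of tip probabilities. Thus $q(0)=\mu$. The norms and $\mathcal E$ always refer to $\theta=0$. We have

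$$P_{ij}(\theta)=P_{ij}\Big/\sum_kP_{ik}e^{\theta_k-\theta_j}.$$

On the convex set $\{\|\operatorname{Im}\theta\|\le1/4\}$, the denominator is nonzero and its argument is at most $\|\operatorname{Im}\theta\|$ in absolute value. So $q$ is holomorphic there, its derivative is $L(\theta)$, and $\operatorname{Re}c_{jk}(\theta)>0$ whenever $c_{jk}>0$. Consequently

$$\operatorname{Re}\,\langle\bar d,\,q(\theta+d)-q(\theta)\rangle=\int_0^1\sum_{j<k}\operatorname{Re}c_{jk}(\theta+ud)\,|d_j-d_k|^2\,du\tag{5}$$

is positive for nonconstant $d$. This proves uniqueness in (1). Similarly, $L(\theta)$ is a bijection from vectors modulo constants to zero-sum vectors.

If $\|\theta\|\le1/4$, the denominator has modulus between $e^{-1/4}\cos(1/4)$ and $e^{1/4}$. Therefore

$$\tfrac34P_{ij}\le|P_{ij}(\theta)|\le\tfrac43P_{ij},\qquad \tfrac13c_{jk}\le\operatorname{Re}c_{jk}(\theta)\le3c_{jk},\qquad|\operatorname{Im}c_{jk}(\theta)|\le3\|\theta\|\operatorname{Re}c_{jk}(\theta).\tag{6}$$

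Since $L(\theta)$ is symmetric, for zero-sum $v$ we have

$$(L(\theta)^{-1}v)_x-(L(\theta)^{-1}v)_y=\langle g^{xy}(\theta),v\rangle.\tag{7}$$

Writing $f^{(i)}=\sum_kP_{ik}(\theta)f_k$, a second differentiation gives

$$\langle g,\nabla^2q(\theta)[f,d]\rangle=\sum_{i,j}\pi_iP_{ij}(\theta)\,(g_j-g^{(i)})(f_j-f^{(i)})(d_j-d^{(i)}).\tag{8}$$

Finally, let $u=\mu_B-\mu$. Then $|u|_{s'}\le2\mu(B)^{-1/s}$, and (7) gives $R(B)=\langle u,L^{-1}u\rangle\le\|L^{-1}u\|\le D_s|u|_{s'}$. So

$$\Gamma_s\le2D_s.\tag{9}$$

Also, $\Gamma_1\le\Gamma_2\le\Gamma_\infty\le\Gamma_1/\min_j\mu_j$.

**Lemma 1.** *For all $f\in\mathbb C^n$, $[f]_2^2\le64\,\Gamma_1\mathcal E(f)$.*

*Proof.* It suffices to treat real $f$ with median zero. For $k\in\mathbb Z$, let $B_k=\{f\ge2^k\}$ and $f^k=(\min(f,2^k)-2^{k-1})_+$. Then $f^k$ equals $2^{k-1}$ on $B_k$ and has mean at most $2^{k-2}$. Hence $4^{k-2}\mu(B_k)\le\Gamma_1\mathcal E(f^k)$.

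On each edge, the increments of the $f^k$ share a sign and add up to the increment of $f_+$. So $\sum_k\mathcal E(f^k)\le\mathcal E(f_+)$, and

$$\|f_+\|_{L^2(\mu)}^2\le\sum_k4^{k+1}\mu(B_k)\le64\,\Gamma_1\mathcal E(f_+).$$

Repeat for $-f$, and use $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$. □

The next lemma is the central estimate. Complex conductances obey no maximum principle, so we truncate radially and control the error that this creates.

**Lemma 2.** *For each $K\ge1$ there are $c_K,C_K>0$ with the following property. Let $c'_{jk}$ be symmetric complex conductances with*

$$c_{jk}/K\le\operatorname{Re}c'_{jk}\le Kc_{jk},\qquad|\operatorname{Im}c'_{jk}|\le\vartheta\operatorname{Re}c'_{jk},\qquad\vartheta\le c_K\Lambda^{-1/2}.$$

*If $g$ is their unit-current voltage from $x$ to $y$, then $[g]_s\le C_K\Lambda^{1/s}\Gamma_s$ for $s=1,2,\infty$.*

*Proof.* For every $\varphi\in\mathbb C^n$,

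$$\sum_{j<k}c'_{jk}(g_j-g_k)(\varphi_j-\varphi_k)=\varphi_x-\varphi_y.\tag{10}$$

Taking $\varphi=\bar g$ gives $\mathcal E(g)\le K\|g\|$. The definition of $R(\{j\})$ gives $\|g\|^2\le4\Gamma_\infty\mathcal E(g)$. Thus $\|g\|\le M:=4K\Gamma_\infty$, which settles $s=\infty$.

*Centering.* Let $\psi_t(z)=z\min(1,t/|z|)$ be the projection onto the disc of radius $t$, and put $t_0=2048K\Gamma_1$. The map $\psi_{t_0}$ is the gradient of a convex coercive function $H$. Choose $a$ minimizing $\sum_j\mu_jH(g_j-a)$, and set $u=g-a$. Then $\sum_j\mu_j\psi_{t_0}(u_j)=0$. This makes $a$ a weighted average of the $g_j$, so $|u_j|\le M$ for all $j$.

*One edge.* Let $z,z'$ be the values of $u$ at the ends of an edge, with moduli $r\ge r'$ and angle $\alpha$ between them. Put $\omega=\min(1,t/r)$, $\omega'=\min(1,t/r')$ and

$$T=(z-z')\,\overline{(\psi_t(z)-\psi_t(z'))}.$$

Expanding,

$$\operatorname{Re}T=(r-r')(r\wedge t-r'\wedge t)+rr'(\omega+\omega')(1-\cos\alpha),\qquad|\operatorname{Im}T|=rr'(\omega'-\omega)|\sin\alpha|.$$

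Using $ab\le a^2/4+b^2$ and $\sin^2\alpha\le2(1-\cos\alpha)$, we get

$$\vartheta|\operatorname{Im}T|\le\tfrac12\operatorname{Re}T+\vartheta^2\,rr'(\omega'-\omega)^2/\omega'.$$

The last term vanishes if $r\le t$. If $r>t$, then $\omega'-\omega=\omega'(r-r'\vee t)/r$ and $r'\omega'\le t$. Since $1-b\le\log(1/b)$,

$$\frac{rr'(\omega'-\omega)^2}{\omega'}\le t\,\frac{(r-r'\vee t)^2}{r}\le t\,(r-r')\log\frac r{r'\vee t}.$$

*Summing over edges.* Define the following sums over edges:

$$A(t)=\sum\operatorname{Re}c'\cdot\operatorname{Re}T,\qquad I(t)=\sum\operatorname{Re}c'\cdot(r-r')(r\wedge t-r'\wedge t).$$

Then $0\le I\le A$, and $I'(w)=\sum\operatorname{Re}c'\cdot(r-r')\mathbf 1\{r'<w<r\}$ almost everywhere. Apply (10) with $\varphi=\overline{\psi_t(u)}$ and take real parts. The edge bound gives

$$\tfrac12A(t)\le2t+\vartheta^2t\int_t^\infty\frac{I'(w)}w\,dw.$$

Let $Q=\sup_{t\ge\Gamma_1}A(t)/t$, which is finite because $A$ is bounded. The integral vanishes for $t\ge M$. For $\Gamma_1\le t<M$, integration by parts bounds it by

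$$\frac{I(M)}M+\int_t^M\frac{I(w)}{w^2}\,dw\le Q\Big(1+\log\frac M{\Gamma_1}\Big)\le Q(\Lambda+\log4K).$$

Choose $c_K$ so that $\vartheta^2(\Lambda+\log4K)\le1/4$. Then $Q\le4+Q/2$, so $Q\le8$. A projection onto a convex set satisfies $\operatorname{Re}T\ge|\psi_t(z)-\psi_t(z')|^2$. We conclude that

$$\mathcal E(\psi_t(u))\le8Kt\qquad\text{for all }t\ge\Gamma_1.\tag{11}$$

*Level sets.* The vector $\psi_{t_0}(u)$ has mean zero. By Lemma 1 and (11),

$$t_0^2\,\mu\{|u|\ge t_0\}\le512K\Gamma_1t_0,$$

so $\mu\{|u|\ge t_0\}\le1/4$. Now let $t\ge2t_0$ and $B=\{|u|\ge t\}$. The function $|u|\wedge t$ equals $t$ on $B$, has mean at most $t_0+t/4\le3t/4$, and has energy at most $8Kt$. If $B$ is nonempty, this gives $R(B)\ge t/(128K)$. Therefore

$$\mu\{|u|\ge t\}\le(128K\Gamma_s/t)^s\qquad(s=1,2;\ t\ge2t_0).$$

Integrating against $st^{s-1}dt$ up to $M$ gives $\|u\|_{L^s(\mu)}^s\le(2t_0)^s+C_K\Lambda\Gamma_s^s$. Since $\Gamma_1\le\Gamma_s$, the lemma follows. □

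**Lemma 3.** *There is an absolute $c_0\in(0,1/4]$ such that on $U=\{\theta\in\mathbb C^n:\|\theta\|<r_0\}$, where $r_0=c_0\Lambda^{-3/2}$,*

$$[g^{xy}(\theta)-g^{xy}(0)]_s\le D_s/2\qquad\text{for all }x,y\text{ and }s=1,2,\infty.$$

*Proof.* Let $\tau=c\Lambda^{-1/2}$. By (6), Lemma 2 and (9), $[g^{xy}(\theta)]_s\le C\Lambda D_s$ whenever $\|\theta\|\le\tau$. For nonconstant $\theta$, the map $w\mapsto g^{xy}(w\theta/\|\theta\|)-g^{xy}(0)$ is holomorphic for $|w|<\tau$, vanishes at $0$, and has norm at most $2C\Lambda D_s$. By the Schwarz lemma, its norm at $w=\|\theta\|$ is at most $2C\Lambda D_s\|\theta\|/\tau$. Take $c_0$ small. □

The map $q$ is injective on $U$ and has an invertible derivative. It therefore has a holomorphic inverse $F$ on $q(U)$, an open subset of $\{z:\sum_jz_j=1\}$.

**Lemma 4.** *Let $z\in q(U)$, and let $v$ have zero sum. If $\|F(z)\|+2D_s|v|_{s'}<r_0$, then $z+v\in q(U)$ and $\|F(z+v)-F(z)\|\le2D_s|v|_{s'}$.*

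*Proof.* Solve $\dot\theta=L(\theta)^{-1}v$ starting from $F(z)$. By (7) and Lemma 3, the speed in $U$ is at most $2D_s|v|_{s'}$. So the solution stays in $U$ until time $1$. Along it, $q(\theta)$ moves with constant velocity $v$. □

### Proof of Theorem 1

We may assume $\epsilon\le r_0/2$. Put $\eta=\epsilon/5$. We move from $\mu$ to $\hat z$ in four stages, each of which displaces $F$ by at most $\eta$.

*Model error.* Since $|\tilde\mu-\mu|_\infty\le\rho$, Lemma 4 and (2) give $\|F(\tilde\mu)\|\le2D_1\rho\le\eta$. By (6), $\tilde\mu\le\frac43\mu$.

*Sampling.* Let $J_1,\dots,J_m$ be the tips before forgery. Define

$$v_t=(e_{J_t}-\tilde\mu)/m,\qquad z_0=\tilde\mu,\qquad z_t=z_{t-1}+W_tv_t.$$

Stop the process the first time $\|F(z_t)-F(z_0)\|>\eta$. Consider a step $t$ taken before the process has stopped, and condition on the past. Write $z=z_{t-1}$, $\theta=F(z)$, $v=v_t$, $W=W_t$ and $d=F(z_t)-\theta$.

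By (2) and (4),

$$\zeta:=\frac{12D_\infty}m\le\frac{6\epsilon^2}{C\log(n/\delta)}\le\eta.\tag{12}$$

For $|w|\le3$ we have $|wv|_1\le6/m$. So Lemma 4 shows that $F(z+wv)$ is defined and within $\zeta$ of $\theta$. In particular, $\|d\|\le\zeta$.

The weights satisfy $\mathsf EW=1$ and $\mathsf EW^k=0$ for $k\ge2$. Expanding the holomorphic map $w\mapsto F(z+wv)$ in a power series gives $\mathsf E[d\mid J_t]=L(\theta)^{-1}v$. Since $\mathsf Ev=0$, we obtain $\mathsf Ed=0$. Thus the stopped process $F(z_t)$ is a martingale.

To bound its conditional variance, let $\sigma^2=\max_{j,k}\mathsf E|d_j-d_k|^2$. Fix $x,y$ and put $g=g^{xy}(\theta)$. Pairing Taylor's formula for $q(\theta+d)-q(\theta)=Wv$ with $g$ gives

$$d_x-d_y=W\langle g,v\rangle-Y,\qquad Y=\int_0^1(1-u)\,\langle g,\nabla^2q(\theta+ud)[d,d]\rangle\,du.$$

By Lemma 3 and $\tilde\mu\le\frac43\mu$, the first term has second moment $\lesssim D_2^2/m^2$.

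For the second term, put $a_{ij}(f)=\sum_kP_{ik}|f_j-f_k|$. Jensen's inequality gives $\sum_{i,j}\pi_iP_{ij}a_{ij}(f)^2\le2\mathcal E(f)$ and $\mathsf E\,a_{ij}(d)^2\le\sigma^2$. By (6), (8) and Cauchy–Schwarz,

$$|Y|^2\lesssim\Big(\sum_{i,j}\pi_iP_{ij}\,a_{ij}(g)\,a_{ij}(d)^2\Big)^2\lesssim\mathcal E(d)\sum_{i,j}\pi_iP_{ij}\,a_{ij}(g)^2a_{ij}(d)^2.$$

From (5) and (6), $\mathcal E(d)\le3\|d\|\,|Wv|_1\lesssim D_\infty/m^2$. Also $\mathcal E(g)\le3\|g\|\lesssim D_\infty$. Hence $\mathsf E|Y|^2\lesssim(D_\infty/m)^2\sigma^2$. Maximizing over $x,y$,

$$\sigma^2\lesssim D_2^2/m^2+(D_\infty/m)^2\sigma^2.$$

By (12) the last term can be absorbed, so $\sigma^2\lesssim D_2^2/m^2$.

Freedman's inequality [19] concerns a real martingale that starts at zero, has increments at most $\zeta$, and has total conditional variance at most $V$. It says that the martingale ever reaches $b>0$ with probability at most $\exp(-b^2/(2V+2\zeta b/3))$. Apply it with $b=\eta/2$ and $V\lesssim D_2^2/m$ to the real and imaginary parts of each difference of coordinates of $F(z_t)-F(z_0)$. There are at most $2n^2$ events. By (2) and (12), with $C$ large, their total probability is at most $\delta/2$. Outside them the process never stops, and $\|F(z_m)-F(z_0)\|\le\eta$.

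*Normalization and forgery.* Let $W_{\rm av}$ be the average weight. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$|W_{\rm av}-1|\lesssim\sqrt{\log(n/\delta)/m}.$$

By (2) and (4), this is a small multiple of $\epsilon/D_2$, and it is at most $1/2$. If $\tilde J_t$ are the tips received, then $\hat z=z_m+v'+v''$, where

$$v'=\Big(\frac1{W_{\rm av}}-1\Big)(z_m-\tilde\mu),\qquad v''=\frac1{mW_{\rm av}}\sum_tW_t(e_{\tilde J_t}-e_{J_t}).$$

Since $z_m\in q(U)$, (6) gives $|v'|_2\le|v'|_\infty\lesssim|W_{\rm av}-1|$. Also $|v''|_1\le8\beta$. Apply Lemma 4 to $v'$ with $s=2$, and then to $v''$ with $s=\infty$. Each moves $F$ by at most $\eta$.

Thus $\|F(\hat z)\|\le4\eta<\epsilon$. By uniqueness, the solution of (1) is $\xi=\log p+F(\hat z)$, which proves the theorem. □

### Proof of Theorem 2

All vectors in this proof are real. Put $\gamma=3\epsilon$, and fix $s\in\{1,2,\infty\}$.

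*Step 1: a large change in suspiciousness that barely changes the tips.* We find $f$ and $v$ with

$$\|f\|=\gamma,\qquad q(f)=\mu+v,\qquad|v|_{s'}\lesssim\epsilon/D_s.\tag{13}$$

Choose $x,y$ and a zero-sum $u$ with $|u|_{s'}=1$ and $\langle g^{xy},u\rangle=D_s$. Solve $\dot\theta=L(\theta)^{-1}u$ starting from $0$. By (7) and Lemma 3, $\theta_x-\theta_y$ grows at rate at least $D_s/2$ while $\theta\in U$. As $\gamma<r_0$, the norm $\|\theta\|$ reaches $\gamma$ at some time $t\le2\gamma/D_s$. Let $f$ be the solution at that time, and let $v=tu$.

For the last assertion of the theorem, take instead $u=\mu_B-\mu$, where $B$ attains $\Gamma_s$. While $\|\theta\|\le1/4$, (6) shows that $\langle u,\theta\rangle$ grows at rate $\langle u,L(\theta)^{-1}u\rangle\ge R(B)/3$. Since $\langle u,\theta\rangle\le\|\theta\|$, the norm reaches $\gamma$ at a time $t\le3\gamma/R(B)$. Then $|tu|_{s'}\le6\gamma/\Gamma_s\lesssim\Lambda\epsilon/D_s$, by Lemma 2. This is (13) with $D_s/\Lambda$ in place of $D_s$. The remaining steps use only (13) and $\epsilon\le c$.

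*Step 2: two hypotheses.* For (a), take $\theta^0=0$ and $\theta^1=f$. No estimate is within $\epsilon$ of both.

For (b), let $x$ and $y$ now be houses where $f$ is largest and smallest. Put $b=2\gamma e_x+\frac52\gamma e_y$, and take $\theta^0=b$. We seek $\theta^1$ close to $b+f$ with $q(\theta^1)=q(b)+v$. The discrepancy to be corrected is

$$w=v-\big(q(b+f)-q(b)\big)=-\int_0^1\!\!\int_0^1\nabla^2q(t_1f+t_2b)[f,b]\,dt_1dt_2.$$

Let $\|\theta\|,\|\theta'\|\le1/4$, and let $g$ be any unit-current voltage for $L(\theta)$. Evaluating (8) at $\theta'$, for any house $k$,

$$\langle g,\nabla^2q(\theta')[f,e_k]\rangle=\sum_i\pi_iP_{ik}(\theta')\Big((g_k-g^{(i)})(f_k-f^{(i)})-\sum_jP_{ij}(\theta')(g_j-g_k)(f_j-f^{(i)})\Big).$$

By (6), its absolute value is at most

$$2\gamma\sum_jc_{kj}(\theta')|g_j-g_k|\le18\gamma\sum_jc_{kj}(\theta)|g_j-g_k|\le36\gamma.$$

The last inequality holds because a unit current decomposes into simple paths, and each path uses at most two edges at $k$.

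By (7), $\|L(\theta)^{-1}w\|\le162\gamma^2\le\gamma/10$. Solve $\dot\theta=L(\theta)^{-1}w$ starting from $b+f$, for unit time. This yields $\theta^1$ with $q(\theta^1)=q(b)+v$ and $\|\theta^1-b-f\|\le\gamma/10$.

Under $\theta^0$ the most suspicious house is $y$, with gap $\gamma/2>\epsilon$. Under $\theta^1$ it is $x$, with gap at least $0.4\gamma>\epsilon$. Both vectors have norm at most $3.6\gamma\le11\epsilon$.

*Step 3: the hypotheses cannot be told apart.* In both cases $q(\theta^1)-q(\theta^0)=v$ and $q(\theta^0)\ge\frac34\mu$. A successful procedure would give a test between the hypotheses with both error probabilities at most $\delta$.

- Under the first condition in (3), take $s=2$. The Kullback–Leibler divergence between the two samples is at most $\frac43m|v|_2^2\le\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality [20, Lemma 2.6], the error probabilities sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12\delta^{1/4}>2\delta$.
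- Under the second, take $s=\infty$. Couple the samples so that each tip differs with probability $|v|_1/2\le\beta/2$. By Markov's inequality, with probability at least $1/2$ they differ in at most $\beta m$ places. The adversary can then turn one sample into the other, so the error probabilities sum to at least $1/2$.
- Under the third, take $s=1$. Then $|v_j|\le\rho\,q_j(\theta^0)$, so $q(\theta^1)$ is an admissible law under both hypotheses. The error probabilities sum to $1$.

Each case is a contradiction. □

### Proof of Theorem 3

The first claim is (9) together with Lemma 2 for $c'=c$. The second follows from Lemma 3, since by (6) the tip law changes by factors in $[3/4,4/3]$. For the third, the conductances change by a factor at most $\kappa^2$, and the tip law by a factor at most $\kappa$. Apply Lemma 2 with $K=\kappa^2$ and $\vartheta=0$, and then (9). □

### Proof of Theorem 4

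Let $\ell$ be large and even. Arrange $n=\ell^4$ houses in $\ell$ consecutive blocks of size $\ell^3$. For each house $j$ in a block and each house $k$ in the next block, include one citizen who sees only these two, with exposures $e$ and $1$. Let $\pi$ be uniform. Then $\mu$ is constant on blocks, and $\mu_j\asymp1/n$.

*Our procedure.* Let $f_{(b)}$ and $V_b(f)$ be the mean and variance of a real vector $f$ in block $b$. Then

$$\mathcal E(f)\asymp\frac1\ell\sum_{b<\ell}\Big((f_{(b)}-f_{(b+1)})^2+V_b(f)+V_{b+1}(f)\Big).$$

So any two block means differ by $\lesssim\ell\sqrt{\mathcal E(f)}$, and the deviation of $f$ from its block means has $L^2(\mu)$ norm $\lesssim\sqrt{\mathcal E(f)}$. Hence $R(B)\lesssim\ell^2+1/\mu(B)$ and $\Gamma_2^2\lesssim n$. Theorem 3 gives $D_2^2\lesssim n\log n$, and Theorem 1 gives the first claim.

*Maximum likelihood.* Let $N_j$ be the number of tips naming $j$, and let $\hat q=N/m$. At a maximizer $\theta$, the gradient $mL(\theta)(\hat q/q(\theta))$ vanishes, so $q(\theta)=\hat q$. Suppose $\|\theta\|\le1/2$.

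Let $S(t)=1/(1+e^{-t})$, and let $H_b$ be the union of the first $b$ blocks. Only citizens who see both blocks $b$ and $b+1$ affect the share of $H_b$. Since $S''\le-c$ on $[1/2,3/2]$, averaging over $j$ in block $b$ and $k$ in block $b+1$ gives

$$(\ell-1)(\hat q-\mu)(H_b)=\operatorname{avg}_{j,k}\big(S(1+\theta_j-\theta_k)-S(1)\big)\le S'(1)(\theta_{(b)}-\theta_{(b+1)})-cV_b(\theta).$$

Summing over $b<\ell$,

$$c\sum_{b<\ell}V_b(\theta)\le\frac18+\ell\sum_{b<\ell}|(\hat q-\mu)(H_b)|.$$

The last term does not depend on $\theta$ and has mean at most $\ell^2/(2\sqrt m)\le1/2$. With probability at least $0.9$ it is at most $5$, and then $\sum_{b<\ell}V_b(\theta)\lesssim1$.

Now pair up the houses within each of the first $\ell-1$ blocks. For a pair $\{j,k\}$, we have $|q_j(\theta)-q_k(\theta)|\lesssim|\theta_j-\theta_k|/n$. Therefore

$$\sum_{\rm pairs}(N_j-N_k)^2\lesssim\frac{m^2}{n^2}\,\ell^3\sum_{b<\ell}V_b(\theta)\lesssim\frac{m^2}{\ell n}.$$

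Given the pair totals $T$, the terms on the left are independent, with means $T$ and variances at most $2T^2$. With probability tending to one, $\sum T\ge m/2$. Moreover $\mathsf E\sum T^2\lesssim m+m^2/n=o(m^2)$. By Chebyshev's inequality, the left side is at least $m/4$ with probability at least $0.9$. On both events $m\gtrsim\ell n=n^{5/4}$, contradicting $m\le cn^{5/4}$. □

## 4 Examples

In place of simulations, we compute the thresholds for a family of cities. Place $n=\ell^d$ houses on a $d$-dimensional discrete torus, with one citizen per house and uniform $\pi$. Let $G_{ii}=0$ and $G_{ij}=\operatorname{dist}(i,j)^{-\alpha}$. Fix $d$, $\alpha\ge0$ and $\kappa$, let $p\in[1,\kappa]^n$, and write $\approx$ for equality up to powers of $\log n$. With $a=\min(\max(\alpha-d,0),2)$,

$$D_2^2\approx n^{\max(1,\,2a/d)},\qquad D_\infty\approx n^{\max(1,\,a/d)},\qquad D_1\approx n^{a/d}.\tag{14}$$

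By Theorem 3 it suffices to check this for constant $p$. Then $nL$ has eigenvalues $\lambda_k=1-\hat P(k)^2$, where $\hat P$ is the Fourier transform of one citizen's tip law. Parseval's identity, averaged over $y$, gives

$$D_2^2\asymp\sum_{k\ne0}\lambda_k^{-2},\qquad D_\infty\asymp\sum_{k\ne0}\lambda_k^{-1}.$$

Lemma 1 and Theorem 3 give $D_1\approx\max_{k\neq0}\lambda_k^{-1}$. It remains to see that $\lambda_k\approx(|k|/\ell)^a$.

- If $\alpha\le d$, every other house is named with probability $\gtrsim1/(n\log n)$, so $\lambda_k\approx1$.
- If $\alpha>d$, then $1-\hat P(k)\asymp\sum_{x\neq0}|x|^{-\alpha}(1-\cos(2\pi k\cdot x/\ell))\approx(|k|/\ell)^a$, by splitting the sum at $|x|\asymp\ell/|k|$. Also $1+\hat P(k)\gtrsim1$, since steps of lengths one and two both have constant probability.

For a small constant $\epsilon$, the thresholds are as follows, up to logarithmic factors.

| City | Tips needed | Tolerable $\beta$ | Tolerable $\rho$ |
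|---|---|---|---|
| Ring, $\alpha\le1$ | $n$ | $1/n$ | $1$ |
| Ring, $\alpha=2$ | $n^2$ | $1/n$ | $1/n$ |
| Ring, $\alpha\ge3$ | $n^4$ | $1/n^2$ | $1/n^2$ |
| Plane, $\alpha=3$ | $n$ | $1/n$ | $n^{-1/2}$ |
| Plane, $\alpha\ge4$ | $n^2$ | $1/n$ | $1/n$ |

The first row includes the inverse-distance exposure of [1], placed on a ring. Formula (14) makes precise the observation there that slower decay makes detection easier. It also shows where the benefit ends: on a ring or in the plane, about $n$ tips suffice exactly when $\alpha\le3d/2$.

## 5 Conclusions and Discussion

For a known connected geography, three norms of one Green's function determine how many anonymous tips are needed and how much forgery and model error can be tolerated. The bounds are tight up to constants at high confidence and logarithmically small accuracy, and up to logarithms for any accuracy below a small constant.

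**The Cost of Anonymity.** If senders are recorded, the Fisher information per tip is $L$. The largest Cramér–Rao variance of a log-ratio is then $2D_\infty/m$, against $D_2^2/m$ for anonymous tips. On a short-range ring, this is about $n^2/m$ against $n^4/m$. The counts of tips sent by each citizen and received by each house are together sufficient [7]. So recording who called, separately from what they said, recovers all of the lost information.

**Organized Crime.** By Theorem 2, an honest majority is far from enough when the gap is a small constant factor. On a short-range ring, forging a fraction of about $n^{-2}$ of the tips can make two different houses equally plausible culprits, however many tips arrive.

**Limitations.** We assume that the tipping prior is known up to the error $\rho$. Priors that depend strongly on the criminal's unknown location, as in [1, Section 2.2], are not covered. The identification lower bound is a worst case over nearly equal suspiciousness levels, and particular instances may be easier. We have not determined the exact logarithmic factors at constant confidence or constant accuracy, nor the cost of solving (1). Finally, tips measure suspiciousness. If prejudice makes an innocent house the most suspicious one, no procedure in this model can detect the mistake.
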